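# Merge Width and the Complexity of Iterative Merging in Random Cooperative Data Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many coalitions must merge at once when a cooperative data exchange system without packet-splitting is solved bottom-up at the minimum sum-rate. We call this number the merge width. Let each of $K$ clients hold each of $L$ packets independently with a fixed probability $p$. The following hold with high probability as $K\to\infty$. If $L/\ln K\to\infty$, the has-set sizes determine the width to within one. It has order $\min\{K,\sqrt{L/\ln K}\}$, with an explicit constant, and only the first merge needs more than two coalitions. Merging in stages becomes impossible at $L\sim\frac{2p}{1-p}K^2\ln K$, and we find the limit law in the critical window. If $L\sim c\ln K$, the width is a step function of $c$ away from a sequence of thresholds, which are explicit for $p\ge1/2$. We deduce the search cost of the iterative merging algorithm, which is superpolynomial whenever $L/\ln K\to\infty$, and the exact minimum sum-rate for every growth rate of $L$. For arbitrary has-sets, the width obeys a min-max formula and is NP-hard to compute.

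## I. Introduction

A wireless broadcast usually leaves each receiver with only some of the packets. Nearby clients can repair their losses by broadcasting linear combinations of what they hold. This is cooperative data exchange (CDE) [1]. The least total number of transmissions that lets every client recover every packet is the *minimum sum-rate*, and it can be computed by submodular function minimization [2].

Ding, Kennedy and Sadeghi [3] proposed a bottom-up method, the iterative merging (IM) algorithm. It finds a smallest group of coalitions that passes a rate test, lets them recover each other's packets, and treats them as one coalition from then on. Its cost is governed by the sizes of these groups. The authors of [3] measured a cost of about $K^{3.15}$ on random systems with $50$ packets, but did not analyze the sizes. So how many coalitions have to merge at once?

Later work developed merging into successive omniscience. The authors of [4] characterized the client sets that can recover locally at no extra cost. Polynomial-time algorithms for finding such sets, and chains of them, are given in [5], [6], and a universal merging protocol in [7]. To our knowledge, the size of the smallest such set has not been studied. For random packets, the known formulas fix the number of clients and let the number of packets grow [2], [8]. The closest result with a growing ground set concerns graphs: Gao, Pérez-Giménez and Sato [9] showed that the spanning-tree packing number of a random graph equals the smaller of its two obvious upper bounds.

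In this paper, we first show that merging a smallest admissible group is always optimal for the width, and that the width is hard to compute. We then determine the width of random systems and the number $T$ of groups that IM examines. With $q=1-p$ and $c_*=1/\ln(1/q)$, the main regimes are as follows, each with high probability.

| Number of packets | Width $w$ | Search cost $T$ |
|---|---|---|
| $L\sim c\ln K$, with $c>c_*$ not a threshold and $p\ge\frac12$ | explicit constant | $\sim K^w/w!+K^3/6$ |
| $\ln K\ll L\le K^{2-\varepsilon}$ | $\Theta(\sqrt{L/\ln K})$ | $\exp\Theta(\sqrt{L\ln K})$ |
| $L\ge(2p/q)K^2\ln K$ | $K$ | $2^K-K-2$ |

We also extend the sum-rate formula of [2] to a growing number of clients, which gives the CDE analogue of the theorem in [9]. In our proofs one coalition passes a bottleneck and then absorbs all other clients. This picture is familiar from bootstrap and jigsaw percolation [10], [11], and Section V borrows from [10] the idea of examining a cluster of intermediate size.

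## II. System Model and Problem Statement

Let $\mathcal K=\{1,\dots,K\}$, $K\ge3$, be the client set. Client $j$ has the *has-set* $\mathcal H_j$, and the clients together hold all $L$ packets. Write
$$h_j=|\mathcal H_j|,\quad \delta=\min_jh_j,\quad \mathcal H_S=\bigcup_{j\in S}\mathcal H_j,\quad U(S)=L-|\mathcal H_S|.$$

A strategy $\mathbf r$ lets client $j$ send $r_j\in\mathbb N_0$ linear combinations. Put $r_X=\sum_{j\in X}r_j$. *Local recovery* in $S$ means that the members of $S$ obtain $\mathcal H_S$ from each other's transmissions. Over a large enough field, $\mathbf r$ achieves it if and only if [2]
$$r_{S\setminus X}\ge|\mathcal H_S|-|\mathcal H_X|\quad\text{for all nonempty }X\subset S.\tag{1}$$

For a family $\mathcal Y$ of disjoint nonempty client sets with union $\tilde{\mathcal Y}$, define the *overlap*
$$J(\mathcal Y)=\sum_{X\in\mathcal Y}|\mathcal H_X|-|\mathcal H_{\tilde{\mathcal Y}}|.$$
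A packet held by $i\ge1$ members of $\mathcal Y$ contributes $i-1$, so enlarging the members cannot decrease $J$. For $|S|\ge2$, the minimum sum-rate for local recovery in $S$ is [3], [12]
$$\alpha_S^*=|\mathcal H_S|-\min_{\mathcal W}\Big\lfloor\frac{J(\mathcal W)}{|\mathcal W|-1}\Big\rfloor,\tag{2}$$
where $\mathcal W$ runs over the partitions of $S$ with at least two blocks. Put $\alpha^*=\alpha^*_{\mathcal K}$ and $\tau=L-\alpha^*$.

Following [5], we call $S$ *complimentary* if $\alpha_S^*+U(S)\le\alpha^*$. This holds exactly when local recovery in $S$ can be done first without raising the sum-rate [4]. Single clients count as complimentary.

A *merge tree* is a rooted tree whose leaves are clients and whose internal nodes have at least two children. Each node stands for the coalition of the leaves below it. The *arity* is the largest number of children of a node. The *merge width* $w$ is the least arity of a merge tree on $\mathcal K$ whose nodes are all complimentary. Thus $w=K$ means that no proper set of two or more clients is complimentary.

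This definition tests each coalition separately, so a lower bound on $w$ applies to every staged scheme of sum-rate $\alpha^*$. In Section IV, and in Section V for $p\ge1/2$, the matching trees come with one strategy that serves all their coalitions.

The IM algorithm starts from the partition into single clients. Given a partition $\mathcal W$, one *call* examines all subfamilies of size $2$, then $3$, and so on up to $|\mathcal W|-1$. It stops after the first size at which some $\mathcal Y$ has $J(\mathcal Y)>(|\mathcal Y|-1)(L-\alpha)$, where $\alpha$ is the sum-rate estimate. It then merges a family of that size with the largest overlap. The run ends when a call fails or two blocks remain. Let $T$ be the total number of subfamilies examined in the run with $\alpha=\alpha^*$.

We use the random model of [2]. Fix $p\in(0,1)$ and $q=1-p$. Each client holds each packet independently with probability $p$, conditioned on every packet having a holder. For $L\le K^4$ the conditioning changes probabilities by $o(1)$, and we ignore it. All limits are as $K\to\infty$ with $L=L(K)$, and "w.h.p." means with probability tending to one. The problem is to determine $w$ and $T$.

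## III. Merge Width of Arbitrary Systems

Fix a level $g$ and put $v(X)=|\mathcal H_X|-g$. A family $\mathcal Y$ with $|\mathcal Y|\ge2$ *passes* at level $g$ if
$$J(\mathcal Y)\ge(|\mathcal Y|-1)g,\qquad\text{equivalently}\qquad v(\tilde{\mathcal Y})\le\sum_{X\in\mathcal Y}v(X).$$
It passes *strictly* if the inequality is strict. A set of clients passes if the family of its singletons does.

A set is *$g$-cohesive* if all its partitions with at least two blocks pass at level $g$. By (2), $\tau$ is the largest integer $g$ for which $\mathcal K$ is $g$-cohesive, and the complimentary sets are the $\tau$-cohesive sets. The next lemma collects facts that are standard in substance [4]–[6].

**Lemma 3.1.**

(a) If a $g$-cohesive set is spread over two or more blocks of a partition, these blocks pass at level $g$. Hence, if a merge tree of arity at most $k$ has $g$-cohesive nodes and its root is spread over several blocks, some family of at most $k$ blocks passes.

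(b) Suppose that $\mathcal Y$ consists of $g$-cohesive sets, passes at level $g$, and has no proper subfamily that passes strictly. Then $\tilde{\mathcal Y}$ is $g$-cohesive.

(c) Let $g$ be an integer and let $S$ be $g$-cohesive, $|S|\ge2$. Suppose that the other clients can join one at a time, each sharing at least $g$ packets with the coalition it joins. Then all coalitions in this chain are $g$-cohesive, and one strategy of sum-rate $L-g$ achieves local recovery in all of them.

*Proof:* (a) The intersections of the blocks with the set pass, and enlarging them cannot decrease $J$. For the second claim, take a lowest node that is not inside one block. Each of its children is inside a block, so it meets at most $k$ blocks.

(b) Among the partitions $\mathcal W$ of $\tilde{\mathcal Y}$ that minimize $\sum_{B\in\mathcal W}v(B)$, take one with the fewest blocks. No subfamily of $\mathcal W$ passes, since we could merge it. By (a), every block is a union of members of $\mathcal Y$. If $|\mathcal W|\ge2$, the hypotheses give
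$$\sum_{B\in\mathcal W}v(B)\ge\sum_{X\in\mathcal Y}v(X)\ge v(\tilde{\mathcal Y}).$$
Then $\mathcal W$ passes, a contradiction. So $\mathcal W=\{\tilde{\mathcal Y}\}$, as required.

(c) Cohesion follows from (b). By (2), $\alpha_S^*\le v(S)$, so some strategy with $r_S=v(S)$ achieves local recovery in $S$. Under this equality, (1) reads $r_X\le v(X)$ for all nonempty $X\subseteq S$. When $j$ joins a coalition $S'$, put $r_j=|\mathcal H_j\setminus\mathcal H_{S'}|$. Then $r_{S'\cup\{j\}}=v(S'\cup\{j\})$ and $r_j\le v(\{j\})$. For nonempty $X\subseteq S'$,
$$r_{X\cup\{j\}}\le v(X)+|\mathcal H_j\setminus\mathcal H_X|=v(X\cup\{j\}).$$
The claim follows by induction. ∎

**Theorem 3.2.** In every system,
$$w=\max_{\mathcal W}\ \min\{|\mathcal Y|:\mathcal Y\subseteq\mathcal W\text{ passes at level }\tau\},$$
where $\mathcal W$ runs over the partitions of $\mathcal K$ with at least two blocks. Repeatedly merging a smallest passing family gives a tree of arity $w$, however ties are broken.

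*Proof:* By Lemma 3.1(a), the right side is at most $w$. The greedy tree has arity at most the right side, and its nodes are complimentary by Lemma 3.1(b). ∎

**Example 3.3.** The system in [3, Fig. 1] has the has-sets $\{1,3,4,6,7\}$, $\{1,2,3,5\}$, $\{1,5,6\}$ and $\{3,5,6\}$, with $\tau=2$. Every two clients share exactly two packets, so $w=2$. IM uses the strict test and first merges three clients. We account for this difference in Section VI.

**Proposition 3.4.** Deciding whether $w\le k$ is NP-hard. Under the exponential time hypothesis, it cannot be done in time $f(k)(KL)^{o(k)}$ for any computable $f$.

*Proof:* Let $G$ be a graph and $k\ge3$. Add a disjoint complete bipartite graph with $k$ vertices on each side, and an isolated vertex. Then add a set $B$ of $k$ vertices adjacent to all other vertices and to each other. The clients are the vertices. Each edge gives two packets, both held by its two ends. The formerly isolated vertex holds $2k$ packets, so $\tau\le2k$.

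A set of $s\ge2$ clients passes at level $2k$ if and only if it spans at least $k(s-1)$ edges. This forces $s\ge2k$, and for $s=2k$ it means that the set is a clique. The bipartite graph together with $B$ spans at least $3k^2$ edges, so it passes.

Let $S$ be a smallest passing set. It is $2k$-cohesive by Lemma 3.1(b). The rest of $B$, and then all other clients, can join it as in Lemma 3.1(c). Thus $\tau=2k$ and $w\le|S|$. Theorem 3.2, applied to the partition into single clients, gives $w\ge|S|$. Hence $w\le2k$ if and only if $G$ has a $k$-clique. Both claims now follow from the same claims for $k$-clique [13]. ∎

## IV. Systems with Many Packets

Taking in (2) the partition that isolates a client with $\delta$ packets, and the partition into single clients, gives
$$\tau\le\tau_0:=\min\Big\{\delta,\Big\lfloor\frac{\sum_jh_j-L}{K-1}\Big\rfloor\Big\}.$$
Sort the clients so that $h_1\ge\dots\ge h_K$, and put $v_j=h_j-\tau_0\ge0$. Since $\sum_jv_j\ge L-\tau_0$, we can define
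$$\kappa=\min\{k:v_1+\dots+v_k\ge L-\tau_0\}.$$

Throughout this section $L/\ln K\to\infty$. Put
$$\Delta=\sqrt{2pqL\ln K},\qquad d=\max\{\Delta,qL/K\},\qquad \rho=\sqrt{\Big(1-\frac{\ln L}{2\ln K}\Big)^+}.$$
Then $\ln K=o(d)$ and $d=o(L)$. Call client $j$ *typical* if $v_j\ge d/2$. The following estimates are proved in Appendix A.

**Lemma 4.1.** There is a constant $C=C(p)$ such that w.h.p.:

(i) $\tau_0=pL-(1+o(1))d$, $v_1\le3d$, and all but $o(K)$ clients are typical. If $L>K^4$, all clients are typical.

(ii) Uniformly in $k$, $\ v_1+\dots+v_k=k\big(d+\Delta\sqrt{1-\ln k/\ln K}+o(d)\big)$.

(iii) Every $S$ with $|S|\ge2$ has $U(S)\le(q^2+o(1))L$ and $U(S)\le eLq^{|S|/2}+C\ln K$.

(iv) Every $S$ with $|S|\ge(1-p/2)K$ has $U(S)\le L/K^5$. In particular $U(S)\le v_K$, and $U(S)=0$ if $L\le K^4$.

**Theorem 4.2.** If $L/\ln K\to\infty$, then w.h.p. $\tau=\tau_0$, $\ \kappa-1\le w\le\kappa$, and
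$$w=(1+o(1))\min\Big\{K,\ \frac1{1+\rho}\sqrt{\frac{qL}{2p\ln K}}\Big\}.\tag{3}$$
Moreover, $w$ is the size of a smallest complimentary set with at least two clients. The other clients can join such a set one at a time, and one minimum sum-rate strategy achieves local recovery in every coalition of this chain.

*Proof:* We work at level $\tau_0$. A set $S$ of $s\ge2$ clients passes if and only if
$$\sum_{j\in S}v_j+U(S)\ge L-\tau_0.\tag{4}$$
We have $\kappa\ge2$ because $v_1=o(L)$, so the first $\kappa$ clients pass.

Let $S$ be any passing set, and put $y=L/d\to\infty$. By (4) and Lemma 4.1(i), (iii), we have $3ds\ge(pq-o(1))L$. Hence $s\ge pqy/4$ and
$$U(S)\le e\,d\,y\,q^{pqy/8}+C\ln K=o(d).\tag{5}$$
If $s<K$, then $U(S)\le v_{s+1}$. Indeed, for $s<(1-p/2)K$ client $s+1$ is typical and (5) applies, and otherwise Lemma 4.1(iv) applies. So (4) gives $v_1+\dots+v_{s+1}\ge L-\tau_0$. Thus every passing set has at least $\kappa-1$ clients.

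Now let $S$ be a smallest passing set. It is $\tau_0$-cohesive by Lemma 3.1(b). For any coalition $X$ and any client $j$,
$$|\mathcal H_j\cap\mathcal H_X|\ge\tau_0+v_j-U(X).\tag{6}$$
By (5) and (6), the typical clients can join $S$ one at a time. By Lemma 4.1(iv) and (6), the remaining clients can then join. Lemma 3.1(c) shows that $\mathcal K$ is $\tau_0$-cohesive, so $\tau=\tau_0$. It also gives the strategy and the bound $w\le|S|$. Every complimentary set with at least two clients passes, so $S$ is a smallest such set and $w=|S|$.

Finally, Lemma 4.1(i), (ii) and the definition of $\kappa$ give
$$\kappa\big(d+\Delta\sqrt{1-\ln\kappa/\ln K}\big)\sim qL.$$
So $\kappa=\Theta(L/d)=\Theta(\min\{K,\sqrt{L/\ln K}\})$, the square root equals $\rho+o(1)$, and $\kappa\sim qL/(d+\rho\Delta)$. If $d=\Delta$, this is the second term in (3), and it is at most $K$. If $d>\Delta$, then $\rho=0$ for large $K$, so $\kappa\sim K<qL/\Delta$. This proves (3). ∎

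We next locate the point at which no proper merge remains. The integral below arises from the rounding in (2), which has the same order of effect as the fluctuation of $\delta$.

**Theorem 4.3.** Let $L/\ln K\to\infty$, and define $x=x(K)$ by
$$L=\frac pqK^2\big(2\ln K-\ln\ln K-\ln4\pi+2x\big).$$
If $x\to x_0\in[-\infty,\infty]$, then
$$\Pr(w=K)\to\int_0^1\exp\big(-e^{\,t/p-x_0}\big)\,dt.$$

*Proof:* Write $\sum_jh_j-L=(K-1)m+R$ with integers $m$ and $0\le R\le K-2$. We work on the events of Lemma 4.1 and Theorem 4.2.

If $L>K^4$, then $v_K>0$, so $\tau_0=m$ and $\sum_jv_j=L-\tau_0+R$. By (4) and (5), a proper passing set $S$ would give $v_K\le R+U(S)=o(d)$. But client $K$ is typical. Hence $w=K$.

Let $L\le K^4$. Every set of $K-1$ clients has $U=0$, so $w=K$ if and only if $\kappa=K$. The latter condition is
$$(K-1)m+R-\delta<(K-2)\min\{\delta,m\}.$$
It fails for $\delta\le m$, and it is therefore equivalent to
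$$\delta>m+R.\tag{7}$$

Put $\sigma=\sqrt{pqL}$ and $z=qL/(K\sigma)$. Then $z^2=qL/(pK^2)$ and $\sigma=pKz$. If $z^2<\ln K$, then $w<K$ w.h.p. by (3). Otherwise Chebyshev's inequality for $\sum_jh_j$ gives
$$\frac{pL-m-R}{\sigma}=z\big(1+O(1/K)\big)-\frac{R/K}{pz}+O_P(K^{-1/2}),\tag{8}$$
where $O_P$ denotes a bound in probability. If $z^2>3\ln K$, then (7) holds w.h.p., because $(pL-\delta)/\sigma\sim\sqrt{2\ln K}$ by Appendix A.

There remains the range $\ln K\le z^2\le3\ln K$. The binomial tail beyond $u$ standard deviations is asymptotic to $e^{-u^2/2}/(u\sqrt{2\pi})$ when $u\to\infty$ and $u=o(L^{1/6})$ [14]. So, for $h\sim\mathrm{Bin}(L,p)$ and uniformly for bounded $t$,
$$K\Pr\Big(\frac{pL-h}\sigma\ge z-\frac t{pz}\Big)\sim\frac{\sqrt{2\ln K}}z\,e^{\,t/p-x}.$$
It follows that
$$\Pr\Big(\frac{pL-\delta}\sigma<z-\frac t{pz}\Big)\to\exp\big(-e^{\,t/p-x_0}\big).\tag{9}$$

Before sorting, fix all has-sets but one. The size of the last has a unimodal law with maximum $O(1/\sigma)$. Its residue modulo $K-1$ is therefore within total variation distance $O(K/\sigma)=o(1)$ of uniform. This client affects $\delta$ with probability at most $1/K$. Hence $R/K$ is asymptotically uniform on $[0,1]$ and independent of $\delta$. Combining (7)–(9) proves the theorem. ∎

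With slightly more than logarithmically many packets, an optimal strategy can be found by sorting alone.

**Corollary 4.4.** If $L\ge\ln^2K$, then w.h.p.
$$r_j=v_j\ \ (j<\kappa),\qquad r_\kappa=L-\tau_0-\sum_{j<\kappa}v_j,\qquad r_j=0\ \ (j>\kappa)$$
is a minimum sum-rate strategy, and no such strategy has fewer senders.

*Proof:* A strategy of sum-rate $\alpha^*$ achieves recovery in $\mathcal K$ if and only if $r_X\le|\mathcal H_X|-\tau$ for all nonempty $X$. In particular $r_j\le v_j$, so at least $\kappa$ senders are needed. The stated strategy meets all these conditions if $N=\{1,\dots,\kappa\}$ has $U(N)=0$ and no proper subset of $N$ passes.

For $L>K^4$ this holds because $w=K$. For $L\le K^4$, condition on the sizes $h_j$, so that the has-sets are independent and uniform given their sizes. Some $\kappa-1$ members of $N$ miss a common packet with probability at most $\kappa L(q+o(1))^{\kappa-1}$. This is $o(1)$, since $\kappa=\Omega(L^{1/4})$. A proper passing subset would then have $\kappa-1$ members and $U=0$, contradicting the definition of $\kappa$. ∎

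## V. Systems with Logarithmically Many Packets

Now let $L/\ln K\to c\in(0,\infty)$. The has-set sizes no longer suffice, because a few clients can have an unusually large overlap.

The *type* of an $n$-tuple of clients is the empirical law on $\{0,1\}^n$ of the vector recording which of them hold a packet. For a law $Q$ on $\{0,1\}^n$, we use the following notation:

- $D(Q)$ is its relative entropy from the product Bernoulli($p$) law.
- $Q_X$ is its marginal on $X\subseteq[n]=\{1,\dots,n\}$.
- $\theta(X)$ is the probability that some coordinate in $X$ equals $1$.
- $Z=(\text{number of ones}-1)^+$, so that clients of type $Q$ have overlap $L\,\mathbb E_QZ$.

Let $D(\cdot\|p)$ be the binary relative entropy and $c_*=1/\ln(1/q)$. Put $a(c)=0$ for $c\le c_*$. Otherwise let $a(c)\in(0,p)$ solve $cD(a\|p)=1$. The next lemma is proved in Appendix B.

**Lemma 5.1.** Fix $n$, a law $Q$ on $\{0,1\}^n$ and $\varepsilon>0$. Then w.h.p.:

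(i) Every $n$-tuple of distinct clients has a type $Q'$ with $cD(Q')\le n+o(1)$.

(ii) If $cD(Q_X)<|X|$ for all nonempty $X$, some such tuple has type $Q+o(1)$.

(iii) $\delta=(a(c)+o(1))L$.

(iv) For every packet set $A$ with $p|A|\ge\delta+\varepsilon L$, the clients that hold more than $\delta$ packets of $A$ together hold all packets.

For laws on $\{0,1\}^k$, $k\ge2$, define
$$\Lambda_k(a)=\min_{\mathbb E_QZ\ge(k-1)a}D(Q)=\sup_{\lambda\ge1}\Big[(k-1)a\ln\lambda-\ln\Big(q^k+\frac{(q+p\lambda)^k-q^k}\lambda\Big)\Big].$$
The minimizer is a *tilt*, that is, the product law reweighted by $\lambda^Z$ [15]. The product law has $\mathbb EZ=kp-1+q^k<(k-1)p$. So $\Lambda_k$ is continuous and nondecreasing, with $\Lambda_k(0)=0<\Lambda_k(p)$. Hence there is a unique $a_k\in(0,p)$ with
$$\Lambda_k(a_k)=kD(a_k\|p).\tag{10}$$
Put $b_k=1/D(a_k\|p)$.

**Theorem 5.2.** For every $p$ there are finite constants $c_*<c_2\le c_3\le\cdots$, tending to infinity, with the following property. If $L/\ln K\to c\in(0,\infty)$, then w.h.p. $\tau=\delta$, and for each fixed $k\ge2$, w.h.p.
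$$w\le k\ \text{ if }c<c_k,\qquad w>k\ \text{ if }c>c_k.$$
If $p\ge1/2$, then $c_k=b_k$ and the sequence is strictly increasing.

*Proof:* Call $c$ *$k$-feasible* if there are $n\ge2$, a law $Q$ on $\{0,1\}^n$ and a merge tree on $[n]$ of arity at most $k$ such that:

- (F1) $cD(Q_X)\le|X|$ for all nonempty $X$;
- (F2) $\sum_{X\in\mathcal W}\theta(X)-\theta(S)\ge(|\mathcal W|-1)a(c)$ for every node $S$ and every partition $\mathcal W$ of $S$;
- (F3) $p\,\theta([n])\ge a(c)$.

Let $c_k$ be the supremum of the $k$-feasible values. Condition (F2) is cohesion at level $a(c)$ with $\theta(X)$ in place of $|\mathcal H_X|$, and Lemma 3.1(b) holds in this setting with the same proof.

*The constants.* Given $c$, let $k\ge2$ be least with $kp-1+q^k\ge(k-1)a(c)$. Take the product law on $k$ coordinates and the tree with one merge. Then (F1) is trivial, and (F2) follows from Lemma 3.1(b). Minimality gives $p(1-q^{k-1})\ge a(c)$, which implies (F3). So $c_k\to\infty$. Since $k=2$ when $a(c)\le p^2$, we also have $c_2>c_*$.

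If $c>c_*$ is $k$-feasible, a lowest internal node has $i\le k$ leaves and gives $\Lambda_i(a(c))\le i/c$. By (10), $c\le b_i$. Hence
$$c_k\le\max_{2\le i\le k}b_i<\infty.\tag{11}$$

*Upper bound.* Let $c<c_k$, and choose a $k$-feasible $c'>\max\{c,c_*\}$. Then $a(c)<a(c')$. Apply Lemma 5.1(ii), (iii) to the law for $c'$. This gives a client set $N$ with a merge tree of arity at most $k$ whose nodes are $(\delta+1)$-cohesive, and with $p|\mathcal H_N|\ge\delta+\varepsilon L$ for some fixed $\varepsilon>0$.

Let the clients that share more than $\delta$ packets with $N$ join it. By Lemma 5.1(iv), the coalition now holds all packets, so every other client shares at least $\delta$ packets with it. Lemma 3.1(c) gives $\tau=\delta$ and $w\le k$. As $c_k\to\infty$, this proves $\tau=\delta$ for every $c$.

*Lower bound.* Let $c>c_k$ and $a=a(c)$. By data processing,
$$D(Q)\ge\big(1-\theta([n])\big)\,n\ln(1/q)-\ln2.$$
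So (F1) implies $1-\theta([n])\le c_*/c+O(1/n)$. Strict convexity of $D(\cdot\|p)$ gives
$$\frac{c_*}c=\frac{D(a\|p)}{D(0\|p)}<1-\frac ap.$$
Thus there is $n_0=n_0(c)\ge2$ such that (F1) implies (F3) for $n\ge n_0$.

Since $c$ is not $k$-feasible, no law and tree of arity at most $k$ with $n_0\le n\le kn_0$ satisfy both (F1) and (F2). By compactness, this stays true when a small fixed additive error is allowed. Every tree of arity at most $k$ with at least $n_0$ leaves has a node with between $n_0$ and $kn_0$ leaves. Lemma 5.1(i), (iii) therefore show that w.h.p.
$$\text{every tree of arity}\le k\text{ with complimentary nodes has fewer than }n_0\text{ leaves}.\tag{12}$$
In particular, $w>k$.

*The case $p\ge1/2$.* Appendix C shows that $b_k$ is strictly increasing and that $b_k$ is $k$-feasible with a single merge of $k$ leaves. With (11), this gives $c_k=b_k$. ∎

For $p\ge1/2$, the resulting tree is one merge followed by single clients joining. So Lemma 3.1(c) again gives one minimum sum-rate strategy for the whole tree.

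**Example 5.3.** For $p=1/2$, solving (10) gives $c_2\approx41.7$, $c_3\approx71.1$ and $c_4\approx115$. Asymptotically, pairwise merging works up to about $41.7\ln K$ packets and fails beyond that.

**Corollary 5.4.** For fixed $p$ and every sequence $L=L(K)\ge1$, w.h.p.
$$\alpha^*=\max\Big\{L-\delta,\ \Big\lceil\frac{\sum_j(L-h_j)}{K-1}\Big\rceil\Big\}.$$

*Proof:* The claim is that $\tau=\tau_0$. It suffices to treat subsequences on which $L/\ln K$ converges in $[0,\infty]$. Theorems 4.2 and 5.2 cover the positive limits. If the limit is $0$, then $Kp^L\to\infty$, so w.h.p. some client holds all packets. The others can join it at level $\delta$, and $\tau=\delta$. ∎

For fixed $K$ and $L\to\infty$, only the second term is needed [2].

## VI. Complexity

Let $\eta$ denote the binary entropy function in nats.

**Theorem 6.1.** For fixed $p$, the following hold w.h.p.

(a) If $L/\ln K\to\infty$, then
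$$\ln T=K\,\eta\big(\min\{w/K,1/2\}\big)+O(\ln K),$$
so $T$ is superpolynomial in $K$. If also $L\le K^{2-\varepsilon}$ for a fixed $\varepsilon>0$, then
$$\ln T\sim\frac{\rho^2}{1+\rho}\sqrt{\frac{qL\ln K}{2p}}.$$

(b) If $L/\ln K\to c\in(c_*,\infty)$ and $c$ is none of the $c_k$, then $T=\Omega(K^w)$ and $T=O(K^{w+1})$. If also $p\ge1/2$, then
$$T\sim\frac{K^w}{w!}+\frac{K^3}6.$$

*Proof:* All tests are at level $\tau$. In both cases, w.h.p. at most $\ln K$ clients have $h_j=\tau$ (Appendix D). Call a partition *final* if one block holds all packets and no pair passes strictly. Every other block then consists of clients with $h_j=\tau$. So a final partition has at most $1+\ln K$ blocks, and all calls from then on cost $o(K)$ in total.

(a) Let $k_1$ be the last size examined in the first call. By Theorem 4.2, $k_1\ge\kappa-1$. If $\kappa\le K/2$, then client $\kappa+1$ is typical, the first $\kappa+1$ clients pass strictly, and $k_1\le\kappa+1$. In either case,
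$$\ln\sum_{i=2}^{k_1}\binom Ki=K\,\eta\big(\min\{w/K,1/2\}\big)+O(\ln K).$$

Suppose that this call merges a set $S$, and consider a later partition in which no pair passes strictly. By (5) and (6), the block containing $S$ contains all typical clients. It holds all packets by Lemma 4.1(i), (iv), so the partition is final. The later calls thus cost $O(K^3)$. The remaining claims follow from (3), which gives $w\to\infty$ and, for $L\le K^{2-\varepsilon}$, $\ln(K/w)\sim\rho^2\ln K$.

(b) W.h.p. $w$ equals the least $k$ with $c<c_k$. Take $N$ from the upper bound in Theorem 5.2, and suppose that no family of at most $k$ blocks passes strictly. By Lemma 3.1(a) at level $\delta+1$, the set $N$ lies in one block. That block contains every client sharing more than $\delta$ packets with $N$. By Lemma 5.1(iv), the partition is final. So every earlier call stops by size $k$, and $T=O(K^{k+1})$. For $k=2$ this gives $T\sim\sum_{m\le K}\binom m2\sim K^3/6$, which proves (b) in that case.

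Let $k\ge3$. The coalitions of IM are complimentary by Lemma 3.1(b). By (12) with $k-1$ in place of $k$, at least $K/n_0$ blocks remain as long as IM has merged fewer than $k$ at a time. Some call therefore examines $\Omega(K^k)$ families.

Now let $p\ge1/2$. Since $c>b_i$ for $i<k$, Lemma 5.1(i), (iii) show that no set of fewer than $k$ clients passes. We may take $|N|=k$, and $N$ passes strictly. So the first call costs $(1+o(1))K^k/k!$ and selects a $k$-set of largest overlap.

Let $Q^*$ be the unique maximizer of $\mathbb E_QZ$ subject to $cD(Q)\le k$. It is a tilt with $\lambda\in(1,\infty]$, so it has $\theta([k])\ge1-q^k$. By Han's inequality (13) and Lemma 5.1(ii), each fixed tilt with smaller $\lambda\ge1$ occurs as a type up to $o(1)$. Lemma 5.1(i) and compactness then show that the selected set has type $Q^*+o(1)$.

By (15) in Appendix C, $p(1-q^k)\ge a_k>a(c)$. So Lemma 5.1(iv) applies to the packets of the selected set. All later calls stop at size $2$ until the partition is final or the run ends, and together they cost $(1+o(1))K^3/6$. ∎

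**Example 6.2.** For $p=1/2$ and $L=K$, w.h.p.
$$w\sim(\sqrt2-1)\sqrt{K/\ln K},\qquad\ln T\sim\frac{\sqrt2-1}2\sqrt{K\ln K}.$$

The experiment in [3] has $L=50$ and $5\le K\le120$, so $10<L/\ln K<32$. Its distribution of has-sets is not specified. For $p=1/2$, this range lies inside the pairwise regime $(c_*,c_2)\approx(1.44,41.7)$, where the cost is cubic. Our results are asymptotic and do not prove this for finite $K$. They do agree with the plotted counts, which grow by a factor of about $8.0$ from $K=60$ to $K=120$.

## VII. Conclusion

This paper determined how many coalitions must merge at once in a random CDE system with fixed $p$. When $L/\ln K\to\infty$, the whole difficulty lies in the first merge. Its size grows like $\sqrt{L/\ln K}$ until it reaches $K$, and this makes the search in the IM algorithm superpolynomial. For logarithmically many packets, we proved sharp thresholds for every $p$ and computed them for $p\ge1/2$. We did not determine the width at these thresholds, their explicit values for $p<1/2$, or the behaviour when $p$ varies with $K$.

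## Appendix A: Proof of Lemma 4.1

*Parts (i) and (ii).* First let $L\le K^4$. For $u\to\infty$ with $u=o(\sqrt L)$, each binomial tail beyond $u$ standard deviations is $\exp(-(1+o(1))u^2/2)$ [16]. Fix $y>0$. W.h.p. the number of clients with $h_j\ge pL+y\Delta$ is therefore $K^{1-y^2+o(1)}$ if $y<1$, and zero if $y>1$. The same holds for the number with $h_j\le pL-y\Delta$.

Applying this on finer and finer grids of $y$ gives $\delta=pL-(1+o(1))\Delta$ and
$$h_i=pL+\Delta\big(\sqrt{1-\ln i/\ln K}+o(1)\big),$$
uniformly over all but the last $o(K)$ indices. By Chebyshev's inequality,
$$\frac{\sum_jh_j-L}{K-1}=pL-\frac{qL}{K-1}+o(\Delta).$$
This proves (i). For (ii), note that all but $o(k)$ indices $i\le k$ are unexceptional and satisfy $i\ge k/\ln K$. For these, $\ln i/\ln K=\ln k/\ln K+o(1)$. The others contribute $o(kd)$.

If $L>K^4$, then $\Delta=o(d)$ and $d=qL/K$. Before sorting, each $h_j$ is binomial with mean $pL/(1-q^K)=pL+o(d)$. Hoeffding's inequality gives $h_j=pL+o(d)$ for all $j$. Hence $\tau_0=pL-(1+o(1))d$ and $v_j=(1+o(1))d$ for all $j$, which proves (i) and (ii).

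*Part (iii).* For $|S|=s$, the variable $U(S)$ is binomial with success probability at most $q^s$, also under the conditioning. Hoeffding's inequality and a union bound over pairs give the first bound. For the second, take $C=4/\ln(1/q)$ and $u=eLq^{s/2}+C\ln K$. Then
$$\Pr(U(S)\ge u)\le(eLq^s/u)^u\le q^{su/2}\le K^{-2s}.$$
Summing over all $S$ gives $o(1)$.

*Part (iv).* A packet missed by such a set has at most $pK/2$ holders. The expected number of these packets is $O(Le^{-pK/8})$, so Markov's inequality gives $U(S)\le L/K^5$. This bound is below $1$ if $L\le K^4$, and below $d/2\le v_K$ otherwise. ∎

## Appendix B: Proof of Lemma 5.1

There are at most $(L+1)^{2^n}$ types, and a given tuple has type $Q'$ with probability $K^{-cD(Q')+o(1)}$, uniformly in $Q'$ [15]. A union bound gives (i).

For (ii), round $Q$ to a type $Q'$ with denominator $L$. Take $n$ disjoint groups of $m=\lfloor K/n\rfloor$ clients. Let $Y$ count the tuples of type $Q'$ whose $i$th client is in the $i$th group. Let $\pi_X$ be the probability that $|X|$ given clients have type $Q'_X$, with $\pi_\emptyset=1$. By symmetry among the packets, two tuples that agree exactly on $X$ both have type $Q'$ with probability $\pi_{[n]}^2/\pi_X$. Hence
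$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\sum_{X\ne\emptyset}\frac1{m^{|X|}\pi_X}=1+o(1),$$
so $Y>0$ w.h.p. Part (iii) is the case $n=1$ of (i) and (ii).

For (iv), fix $A$. Each client independently holds at most $p|A|-\varepsilon L$ packets of $A$ with probability at most $e^{-2\varepsilon^2L}=o(1)$. The probability that $pK/4$ or more clients do so is at most $e^{-K}$ for large $K$. There are only $2^L=K^{O(1)}$ choices of $A$. Finally, w.h.p. every packet has more than $pK/2$ holders, so it has a holder outside the exceptional clients. ∎

## Appendix C: The Thresholds for $p\ge1/2$

For an exchangeable law $Q$ on $\{0,1\}^k$, Han's inequality says that the entropy per coordinate of $Q_X$ is at least that of $Q$ [15]. Equivalently,
$$D(Q_X)/|X|\le D(Q)/k.\tag{13}$$

Write $a=a_k$, let $Q$ be the tilt attaining $\Lambda_k(a)$, and put $\theta=\theta([k])$. Then $\mathbb E_QZ=(k-1)a$. The normalizing constant of the tilt is at least $1$, so $\theta\ge1-q^k$. We check (F1)–(F3) at $c=b_k$ for the tree with one merge. Condition (F1) follows from (10) and (13).

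*Condition (F3).* Each coordinate has mean $y=((k-1)a+\theta)/k$, and (13) gives $D(y\|p)\le D(a\|p)$. For $p\ge1/2$ and $0\le t\le q$ we have $D(p+t\|p)\ge D(p-t\|p)$, because the second derivative of $D(u\|p)$ is $1/(u(1-u))$. So $y-p\le p-a$, that is,
$$(2k-1)a+\theta\le2kp.\tag{14}$$

For $k\ge3$, we have $q^{k-1}(q+2kp)\le(2k+1)2^{-k}<1$. This rearranges to $2kp-1+q^k<(2k-1)p(1-q^k)$. With (14), it gives
$$a_k\le p(1-q^k)\le p\theta.\tag{15}$$

For $k=2$, the tilt gives mass $a$ to $(1,1)$ and keeps the other masses in proportion. So $\theta=(2p+qa)/(1+p)$, and (14) yields
$$a\le\frac{p(1+2p)}{2+p}\le\frac{2p^2}{1+p^2}.$$
The second inequality is $(1-2p)(1-p^2)\le0$. The resulting bound on $a$ is equivalent to $a\le p\theta$. Thus (F3) holds for every $k$.

*Monotonicity.* Append to $Q$ an independent Bernoulli($p$) coordinate. This leaves $D(Q)$ unchanged and raises $\mathbb EZ$ by $p\theta\ge a_k$. So
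$$\Lambda_{k+1}(a_k)\le kD(a_k\|p)<(k+1)D(a_k\|p).$$
Hence $a_{k+1}>a_k$ and $b_{k+1}>b_k$.

*Condition (F2).* The set $[k]$ passes at level $a_k$. If a proper subset of size $i\ge2$ passed, (13) would give $\Lambda_i(a_k)\le iD(a_k\|p)$, and so $a_k\le a_i$. This contradicts monotonicity. Lemma 3.1(b) now gives (F2). ∎

## Appendix D: The Number of Clients with $h_j=\tau$

If $L>K^4$, there are none by Lemma 4.1(i). Otherwise $\tau\le\delta$, so it suffices to count the clients with $h_j=\delta$.

Let $h\sim\mathrm{Bin}(L,p)$. Since $\liminf L/\ln K>c_*$, Chernoff's bound gives an $\varepsilon>0$ with $K\Pr(h\le\varepsilon L)\to0$. Let $i$ be least with $K\Pr(h\le i)\ge\sqrt{\ln K}$. Then $i>\varepsilon L$, so
$$\frac{\Pr(h=i)}{\Pr(h=i-1)}=\frac{(L-i+1)p}{iq}\le\frac p{\varepsilon q}.$$
The number of clients with at most $i$ packets is therefore binomial with mean $\Theta(\sqrt{\ln K})$. W.h.p. it lies between $1$ and $\ln K$, and these clients then include all those with $h_j=\delta$. ∎
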